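\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage[round]{natbib}
\title{The Worst-Case Exponent of Ward's Method Is $\log_2(3/2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\maketitle

\begin{abstract}
Ward's method (Ward, 1963) builds a hierarchy by greedy k-means merges. We prove that its worst-case approximation ratio on \(n\) weighted points is \(\Theta(n^{\log_2(3/2)})\), so the lower bound of Gro{\ss}wendt, R\"oglin and Schmidt (2019) is optimal up to a constant. In fixed dimension \(d\), the number of clusters replaces \(n\), and the best exponent is \(\log_2(3/2)-e^{-\Theta(d)}\).
\end{abstract}

\section{Introduction}

Ward's method starts from singletons and repeatedly merges the two clusters whose union increases the k-means loss least \citep{ward}. One run gives a clustering for every \(k\), which makes it a standard tool when \(k\) is unknown. \citet{grs} began its worst-case analysis. They prove a factor \(2\) for well-separated data and a constant factor on the line. They also construct \(2^{d+1}\) weighted points in \(\mathbb R^d\) with ratio \(\Omega((3/2)^d)\). This leaves open how bad the method can be. We know of no published upper bound for unrestricted data in any dimension above one.

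The difficulty is that errors compound. A merge can move a centroid away from every optimal center, which makes later merges more expensive and can move later centroids farther still.

Our main result determines the worst case up to an absolute constant. Put
\[
 \gamma=\log_2(3/2)=0.5849\ldots.
\]
On \(n\) weighted points in any dimension, the ratio is \(O(n^\gamma)\), and \(j\) extra clusters reduce it to \(O((n/(j+1))^\gamma)\) (Proposition~\ref{prop:main}). Both bounds are attained in dimension \(O(\log\log n)\) (Corollary~\ref{cor:tight}). A stability argument then shows that, in fixed dimension \(d\), the best exponent of \(k\) is \(\gamma-e^{-\Theta(d)}\). It also gives a constant ratio with \((1+\varepsilon)k\) clusters (Corollary~\ref{cor:fixed}).

Our contribution is the upper bounds. The matching instances adapt the construction of \citet{grs} by reusing coordinates. Constant-factor hierarchies for k-means can be built by other algorithms \citep{lin}. Guarantees for greedy merging are known for radius and diameter objectives \citep{ackermann,gr,dl}. In fixed dimension, we follow the plan of \citet{ackermann} by first reaching \(O(k)\) clusters through a packing argument. \citet{bateni} also exploit low dimension for Ward's method, to obtain parallel algorithms.

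The parameter \(n\) counts distinct points. Our lower bounds use integer weights, which represent repeated observations. The upper bounds remain valid when repetitions are counted, but we do not claim that the exponent is then sharp. We have not optimized constants.

Let \(X\subset\mathbb R^d\) consist of \(n\) distinct points with weights \(w_x>0\). A set \(A\subseteq X\) has \(|A|\) points, total weight \(w_A\), centroid \(\mu_A\), and cost \(\Delta(A)=\sum_{x\in A}w_x\|x-\mu_A\|^2\). Ward's method merges a pair minimizing
\[
 D(A,A')=\Delta(A\cup A')-\Delta(A)-\Delta(A')
 =\frac{w_Aw_{A'}}{w_A+w_{A'}}\|\mu_A-\mu_{A'}\|^2,
\]
with arbitrary tie-breaking. Write \(W_r\) for the total cost when \(r\) clusters remain, with \(W_r=0\) for \(r\ge n\). Fix \(1\le k<n\) and an optimal set \(Z\) of \(k\) centers. Let \(z(x)\) be a center nearest to \(x\), and put
\[
 \Phi(A)=\sum_{x\in A}w_x\|x-z(x)\|^2,\qquad \opt_k=\Phi(X)>0.
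\]
The letters \(c,C\) denote positive constants that may change from line to line.

\section{Competition for centers limits the growth of cost}\label{sec:upper}

Put one observation at each of \(\pm1\) and ten at each of \(\pm5/2\). Joining \(1\) to its heavy neighbor costs \(45/22\), slightly more than the cost \(2\) of joining it to \(-1\). Ward's method therefore creates a centroid at \(0\), and its next merge costs \(125/12\). Thus \(W_2=149/12\), while \(\opt_2=45/11\).

This mistake can repeat. Informally, a cluster of cost \(\Delta\) can lie so far from the heavy points that attaching it to one costs about \(\Delta\). Two such clusters may instead merge with each other at that cost. Twice as many points then cost three times as much.

\paragraph{Can the cost grow faster?}
General data need not have heavy points at the optimal centers. The same rate is nevertheless an upper bound.

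\begin{proposition}\label{prop:main}
There is an absolute constant \(C\) such that, in every dimension and for every integer \(j\ge0\),
\[
 W_{k+j}\le C\Bigl(\frac{n}{j+1}\Bigr)^{\gamma}\opt_k.
\]
\end{proposition}

We let clusters claim fractions of nearby optimal centers. Proposition~\ref{prop:growth} shows that growth faster than tripling requires such claims. Proposition~\ref{prop:count} shows that a cluster claims, on average over time, a whole center minus an error charged to its points. Together they prove Proposition~\ref{prop:main}.

\paragraph{Merge costs as times.}
Continue the run until one cluster remains. Call each cluster that occurs a \emph{node}. The identity of \citet{lw},
\begin{equation}\label{eq:lw}
 D(A\cup A',Q)=
 \frac{(w_A+w_Q)D(A,Q)+(w_{A'}+w_Q)D(A',Q)-w_QD(A,A')}{w_A+w_{A'}+w_Q},
\end{equation}
shows that merge costs are positive and nondecreasing; see also \citet[Corollary~6]{grs}. Let \(b(A)\) be the cost of the merge creating \(A\), and \(e(A)\) the cost of the merge absorbing it. Singletons have \(b=0\), and \(e(X)=\infty\). A node is \emph{alive} at time \(t\) if \(b(A)<t\le e(A)\).

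The nodes alive at \(t\) partition \(X\), and any two have \(D\ge t\). Let \(m(t)\) be their number. The cost \(\Delta(A)\) is the sum of the merge costs inside \(A\). Hence \(b(A)\le\Delta(A)\), and
\begin{equation}\label{eq:area}
 W_r=\int_0^\infty(m(t)-r)_+\,dt.
\end{equation}

\paragraph{Claims on centers.}
Put \(\phi_z(A)=w_A\|\mu_A-z\|^2\) and \(\phi(A)=\min_{z\in Z}\phi_z(A)\). Minkowski's inequality gives
\begin{equation}\label{eq:phi}
 \phi(A)\le\sum_{x\in A}\frac{w_x}{w_A}\phi_{z(x)}(A)
 \le\bigl(\sqrt{\Delta(A)}+\sqrt{\Phi(A)}\bigr)^2.
\end{equation}
Define the claim of a node, and the total claim of the nodes inside \(Q\), by
\[
 \alpha_A(t)=\sum_{z\in Z}\Bigl(1-\frac{\phi_z(A)}t\Bigr)_+,
 \qquad
 a_Q(t)=\sum_{A\subseteq Q\text{ alive at }t}\alpha_A(t).
\]
For any \(r\ge1\) distinct nodes alive at \(t\), with weights \(w_i\) and centroids \(\mu_i\),
\[
 \sum_iw_i\|\mu_i-z\|^2
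 \ge\frac{\sum_{i<l}w_iw_l\|\mu_i-\mu_l\|^2}{\sum_iw_i}
 \ge\frac{t\sum_{i<l}(w_i+w_l)}{\sum_iw_i}=(r-1)t.
\]
Apply this to the alive nodes with \(\phi_z<t\). Their claims on \(z\) sum to at most one, so
\begin{equation}\label{eq:capacity}
 a_X(t)\le k.
\end{equation}
This plays the role of dual feasibility in facility location \citep{jv}.

\paragraph{Fast growth requires claims.}
Let \(\kappa_0=\log_32=0.6309\ldots\), so that \(\gamma=1/\kappa_0-1\). For \(\kappa\in[\kappa_0,0.7]\), put
\[
 \tau=\frac{\opt_k}{n},\qquad
 p(A)=\tau^\kappa\Bigl(|A|+\frac{\Phi(A)}\tau\Bigr),\qquad
 \omega_s(t)=\min\Bigl\{\frac t\tau,\frac st\Bigr\}^{1/4}.
\]
The \emph{price} \(p\) is additive. It satisfies \(p(X)=2n\tau^\kappa\) and \(p(A)\ge(\tau|A|+\Phi(A))^\kappa\). We seek a constant \(C_0\ge1\) such that every node \(Q\) and every positive finite \(s\in[b(Q),e(Q)]\) satisfy
\begin{equation}\label{eq:growth}
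 \max\{s,\Delta(Q)\}^\kappa
 \le C_0\Bigl(p(Q)+\int_0^sa_Q(t)\,\omega_s(t)\,t^{\kappa-1}\,dt\Bigr).
\end{equation}
Rescaling the data multiplies costs, times and \(\tau\) by a common factor and preserves \eqref{eq:growth}. The weight \(\omega_s\) lets us reach the endpoint \(\kappa_0\) without a logarithmic loss.

\begin{proposition}\label{prop:growth}
Inequality \eqref{eq:growth} holds for \(\kappa=\kappa_0\) with an absolute constant \(C_0\).
\end{proposition}

\paragraph{Proof.}
Fix \(Q\) and \(s\). Put \(t_Q=s\), and \(t_A=e(A)\) for the other nodes \(A\subseteq Q\). Define
\begin{equation}\label{eq:uv}
\begin{gathered}
 U_A=\Delta(A)+\tau|A|,\qquad V_A=\max\{U_A,t_A\},\\
 F(A)=p(A)+\int_0^{t_A}a_A(t)\,\omega_s(t)\,t^{\kappa-1}\,dt.
\end{gathered}
\end{equation}
We show that \(V_Q^\kappa\le CF(Q)\). Rescale so that \(\tau=1\), and let \(u_A=(1-U_A/t_A)_+\).

For \(0<x\le y\), we have \((2x+y)^\kappa\le x^\kappa+y^\kappa\). Equality holds at \(y=x\), and \((2x+y)^\kappa-y^\kappa\) decreases in \(y\). If \(P\) has children \(A,A'\), then \(U_P\le V_A+V_{A'}+\min\{V_A,V_{A'}\}\), so \(U_P^\kappa\le V_A^\kappa+V_{A'}^\kappa\). Also \(V_A^\kappa\le U_A^\kappa+u_At_A^\kappa\), because \((1-u)^\kappa\ge1-u\). By induction from the singletons, every family \(\mathcal A\) of disjoint nodes inside \(Q\) satisfies
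\begin{equation}\label{eq:family}
 \sum_{A\in\mathcal A}V_A^\kappa\le M:=|Q|+\sum_{A\subseteq Q}u_At_A^\kappa.
\end{equation}

Call \(A\) \emph{late} if \(u_A>0\). A late node has \(V_A=t_A\in(1,s]\). Three late nodes \(A\subsetneq A'\subsetneq A''\) satisfy
\begin{equation}\label{eq:double}
 t_{A''}>U_{A''}\ge t_A+t_{A'}\ge2t_A.
\end{equation}
The late nodes with \(t_A\in[2^i,2^{i+1})\) therefore split into two families of disjoint nodes. Apply \eqref{eq:family} to each and sum over \(i\). Since \(1/\omega_s(t)\le t^{-1/4}+(t/s)^{1/4}\), we obtain
\begin{equation}\label{eq:first}
 \sum_{A\text{ late}}\frac{t_A^\kappa}{\omega_s(t_A)}\le CM.
\end{equation}

Next fix a late node \(A\), and write \(u=u_A\) and \(t=t_A\). We claim that
\[
 u^2\omega_s(t)t^\kappa
 \le36\,\Phi(A)\,t^{\kappa-3/4}
 +C\int_{b(A)}^t\alpha_A(r)\,\omega_s(r)\,r^{\kappa-1}\,dr.
\]
If \(\Phi(A)>u^2t/36\), the first term suffices, since \(\omega_s(t)\le t^{1/4}\). Otherwise \(b(A)\le\Delta(A)\le(1-u)t\) and \eqref{eq:phi} give \(\phi(A)\le(1-u/2)t\). For \(r\in[(1-u/4)t,t]\), the node is then alive, with \(\alpha_A(r)\ge u/4\) and \(\omega_s(r)\ge\omega_s(t)/2\). Thus the second term suffices.

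Sum this bound over the late nodes. By \eqref{eq:double} and \(\kappa<3/4\), the sum of \(t_A^{\kappa-3/4}\) over late nodes containing a given point is at most \(C\). Hence
\[
 \sum_{A\text{ late}}u_A^2\,\omega_s(t_A)\,t_A^\kappa\le CF(Q).
\]
Cauchy--Schwarz and \eqref{eq:first} now give \(M\le|Q|+C\sqrt{MF(Q)}\). Since \(|Q|\le F(Q)\), we conclude that \(V_Q^\kappa\le M\le CF(Q)\).

\paragraph{From a fraction of a center to a whole center.}
Inequality \eqref{eq:growth} gives a cluster of small price a constant fraction of a center. To compare Ward's method with the optimum at the same \(k\), we must raise that fraction to one.

\begin{proposition}\label{prop:count}
Suppose a run satisfies \eqref{eq:growth} for some \(\kappa\in[\kappa_0,0.7]\). Then, for all \(T>0\) and integers \(j\ge0\),
\[
 m(T)\le k+Cn\Bigl(\frac\tau T\Bigr)^\kappa,\qquad
 W_{k+j}\le C\Bigl(\frac n{j+1}\Bigr)^{1/\kappa-1}\opt_k,
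\]
where \(C\) depends only on \(C_0\).
\end{proposition}

\paragraph{Proof.}
We will choose a large \(R\) depending only on \(C_0\). Rescale so that \(T=R\). If \(\tau>1\), the first bound follows from \(m(T)\le n\). Assume \(\tau\le1\), and define
\[
 \nu(dt)=\min\{1,\ t^{\kappa-1/4},\ \tau^{-1/4}t^{\kappa+1/4}\}\,\frac{dt}t,
 \qquad I(Q,s)=\int_0^sa_Q\,d\nu,
\]
for \(b(Q)\le s\le e(Q)\). On \([1,\infty)\), the measure is \(dt/t\). Its mass \(\nu_R\) on \((0,R]\) lies between \(\log R\) and \(\log R+3\). For \(s\ge1\) and \(t\le s\), checking \(t\le1\) and \(t\ge1\) separately gives
\begin{equation}\label{eq:compare}
 \omega_s(t)\,t^{\kappa-1}\,dt
 \le s^\kappa\Bigl(\frac{\max\{1,t\}}s\Bigr)^{\kappa-1/4}\nu(dt)
 \le s^\kappa\,\nu(dt).
\end{equation}
Call \(Q\) \emph{cheap} if \(p(Q)\le1/(2C_0)\). Then \(\Phi(Q)\le1\), and all descendants of \(Q\) are cheap. Write \(\bar b=\max\{1,b(Q)\}\) and \(\bar\Delta=\max\{1,\Delta(Q)\}\). Constants in the next three steps do not depend on \(R\).

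\emph{Step 1: three estimates for a cheap node.}
If \(\Delta(Q)\ge1\), apply \eqref{eq:growth} at \(s=b(Q)\). Since \(\omega_s\) is nondecreasing in \(s\), \eqref{eq:compare} gives
\begin{equation}\label{eq:large}
 I(Q,b(Q))\ge c\,(\Delta(Q)/\bar b)^\kappa.
\end{equation}
For \(1\le r\le s\), apply \eqref{eq:growth} to a node inside \(Q\) alive at \(r\). This gives
\[
 \int_0^ra_Q(t)\Bigl(\frac{\max\{1,t\}}r\Bigr)^{\kappa-1/4}\nu(dt)\ge\frac1{2C_0}.
\]
Integrating against \(dr/r\) over \([1,s]\) and exchanging the integrals yields
\begin{equation}\label{eq:base}
 I(Q,s)\ge c\log_+s,
\end{equation}
where \(\log_+=\max\{\log,0\}\). Finally, both \(b(Q)\) and \(\phi(Q)\) are at most \(4\bar\Delta\), by \eqref{eq:phi}. Since \(\int_y^s(1-y/t)\,dt/t\ge\log(s/y)-1\) for \(s\ge y\), the claim on the center nearest to \(\mu_Q\) alone gives
\begin{equation}\label{eq:alone}
 I(Q,s)-I(Q,b(Q))\ge\log_+(s/\bar\Delta)-3.
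\end{equation}

\emph{Step 2: raising the coefficient.}
Suppose that, for some \(\beta\in(0,1]\) and \(B\ge0\), all cheap nodes satisfy \(I(Q,s)\ge\beta\log_+s-B\). By \eqref{eq:base}, this holds for a small \(\beta\). If \(\Delta(Q)\ge1\), applying it to both children gives \(I(Q,b(Q))\ge2\beta\log\bar b-2B\). Take three quarters of this inequality and one quarter of \eqref{eq:large}. A power dominates a logarithm, so
\[
 I(Q,b(Q))\ge\tfrac32\beta\log\bar\Delta-B'
\]
for a constant \(B'\ge0\). This also holds when \(\Delta(Q)<1\). Adding \eqref{eq:alone} proves our supposition with \(\min\{1,3\beta/2\}\) in place of \(\beta\). After a bounded number of repetitions we reach \(\beta=1\). One more repetition shows that every cheap node alive at \(R\) satisfies
\begin{equation}\label{eq:amplified}
 I(Q,R)\ge\log R+\tfrac12\log\bar\Delta-B_1,
\end{equation}
where \(B_1\ge0\) depends only on \(C_0\).

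\emph{Step 3: bounding the shortfall.}
Let \(Q\) be cheap and alive at \(R\), and abbreviate \(\Delta=\Delta(Q)\) and \(\Phi=\Phi(Q)\). We prove that, for large \(R\),
\begin{equation}\label{eq:shortfall}
 \nu_R-I(Q,R)\le Cp(Q).
\end{equation}
Put \(K=e^{2B_1+6}\) and require \(\sqrt R\ge8K\). If \(\Delta>K\), the left side is negative by \eqref{eq:amplified}. Assume \(\Delta\le K\), so that \(b(Q)\le K\).

Suppose two centers have \(\phi_z(Q)\le\sqrt R\). The nearest contributes at least \(\log(R/K)-3\) to \(I(Q,R)\). Another contributes at least \(\frac12\log R-1\), from the interval \([\sqrt R,R]\). Their sum exceeds \(\nu_R\) for large \(R\).

Otherwise, let \(z\) be the center nearest to \(\mu_Q\). By \eqref{eq:phi}, the points with \(z(x)\ne z\) carry a fraction
\[
 \eta\le2(\Delta+\Phi)/\sqrt R\le1/2
\]
of the weight of \(Q\). Descend from \(Q\) to a singleton, always choosing a child in which this fraction is at most \(\eta\). For a node \(P\) on this path, let \(\mu'\) be the centroid of its points assigned to \(z\). Jensen's inequality and the variance decomposition give, respectively,
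\[
 w_P\|\mu'-z\|^2\le\frac{\Phi}{1-\eta},\qquad
 w_P\|\mu_P-\mu'\|^2\le\frac{\eta\Delta}{1-\eta}.
\]
Thus \(\phi_z(P)\le4(\Phi+\eta\Delta)\le8\Phi+8\Delta^2/\sqrt R\).

Let \(A_1,A_2,\ldots\) be the children not chosen along the path, and put \(E=\sum_iI(A_i,e(A_i))\). Exactly one path node is alive at each time in \((0,R]\). Its claim is counted in \(I(Q,R)\) in addition to \(E\). Consequently,
\[
 \nu_R-I(Q,R)\le
 \int\min\Bigl\{1,\frac{8\Phi}t\Bigr\}\,d\nu
 +\int\min\Bigl\{1,\frac{8\Delta^2}{t\sqrt R}\Bigr\}\,d\nu-E.
\]
The third term in the definition of \(\nu\) bounds the first integral by \(C\tau^\kappa(\Phi/\tau)^{\kappa+1/4}\le Cp(Q)\). The second term bounds the second integral by
\[
 C(\Delta^2/\sqrt R)^{\kappa-1/4}\le CKR^{-1/6}\Delta^\kappa.
\]
Now \(\Delta=\sum_i(e(A_i)+\Delta(A_i))\), and each \(e(A_i)\le K\). Subadditivity of \(x^\kappa\), \eqref{eq:growth} and \eqref{eq:compare} give
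\[
 \Delta^\kappa\le2C_0\bigl(p(Q)+K^\kappa E\bigr).
\]
For large \(R\), the second integral is therefore at most \(p(Q)+E\). This proves \eqref{eq:shortfall}.

\emph{Step 4: counting clusters.}
Fix \(R\). After enlarging \(C\) to at least \(2C_0(\log R+3)\), inequality \eqref{eq:shortfall} also holds for nodes that are not cheap. Sum it over the nodes alive at \(R\). By \eqref{eq:capacity}, we obtain \((m(R)-k)\nu_R\le Cp(X)\). Undoing the rescaling proves the first bound.

Write that bound as \(m(t)-k\le(Y/t)^\kappa\), with \(Y=Cn^{1/\kappa}\tau\). Since \(m(t)\) is an integer, the integrand of \eqref{eq:area} for \(r=k+j\) vanishes beyond \(Y(j+1)^{-1/\kappa}\). Integration gives \(W_{k+j}\le Y(j+1)^{1-1/\kappa}/(1-\kappa)\), which is the second bound.

\section{Light clusters keep merging past heavy points}\label{sec:lower}

Take unit weights at the corners of a box with squared half-widths \(1,3/2,9/4,\ldots\). Merging along one axis at a time costs \(2,6,18,\ldots\) per merge. \citet{grs} force such a sequence while placing a heavy point near each corner. They use a new coordinate for each round. A slightly smaller growth factor lets us cycle through \(d\) coordinates.

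\begin{proposition}\label{prop:lower}
Let \(d\ge21\), \(\theta=(3/4)^{d/2}\), and \(k=2^L\) with \(L\ge1\). There are \(2k\) points in \(\mathbb R^d\), with integer weights at most \(\lceil3^L/\theta\rceil\), on which every run satisfies
\[
 W_{k+j}\ge\frac16\Bigl(\frac k{j+1}\Bigr)^{\log_2(3/2-3\theta)}\opt_k,
 \qquad 0\le j\le k/2.
\]
\end{proposition}

\paragraph{Proof.}
Put \(\lambda=(3/2-3\theta)^{1/2}\) and \(q=\lambda^{-d}\). Since \(\theta<1/18\), we have \(\lambda^2>4/3\) and \(q\le\theta\). For \(i\in\mathbb Z\), let \(v_i\) be \(\lambda^i\) times the coordinate vector with index \(i\bmod d\). For each \(\sigma\in\{\pm1\}^L\), take
\[
 x_\sigma=\sum_{i=0}^{L-1}\sigma_iv_i\quad\text{of weight }1,\qquad
 h_\sigma=x_\sigma+\sum_{i=-d}^{-1}v_i\quad\text{of weight }M=\lceil3^L/\theta\rceil.
\]
Using the heavy points as centers gives \(\opt_k\le k/(\lambda^2-1)\).

We show by induction that, after \(r\le L\) rounds, the heavy points are untouched and the light points are grouped by \(\sigma_r,\ldots,\sigma_{L-1}\). These groups have weight \(2^r\) and centroids \(\sum_{i\ge r}\sigma_iv_i\). For \(r<L\), call two groups siblings if only \(\sigma_r\) differs. Their merge cost is \(t_r=2^{r+1}\lambda^{2r}\).

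Consider one coordinate of a combination of the \(v_i\). If its highest nonzero coefficient is also largest in absolute value, the coordinate has magnitude at least \(\chi=1-q/(1-q)\) times that term. Groups that are not siblings are therefore at distance at least \(2\chi\lambda^{r+1}>2\lambda^r\). Likewise, heavy points are at distance at least \(2\), so their merge costs are at least \(2M>t_r\).

The difference between a group's centroid and a heavy point has coefficients \(\pm1\) for \(-d\le i<r\), and \(0\) or \(\pm2\) for \(i\ge r\). Its squared norm is at least
\[
 \chi^2\sum_{i=r-d}^{r-1}\lambda^{2i}
 =\frac{\chi^2(1-q^2)}{\lambda^2-1}\lambda^{2r}
 \ge\frac{1-4\theta}{1/2-3\theta}\lambda^{2r}
 \ge2(1+2\theta)\lambda^{2r}.
\]
The corresponding merge cost is at least \(t_r(1+2\theta)M/(M+2^r)>t_r\). Thus siblings are the only cheapest pairs. By \eqref{eq:lw}, merging siblings creates no new pair of cost at most \(t_r\). Every run completes the round, which closes the induction.

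Summing the costs of the first \(r\ge1\) rounds gives
\[
 W_{k+2^{L-r}}=k\,\frac{\lambda^{2r}-1}{\lambda^2-1}\ge\frac{\lambda^{2r}}4\,\opt_k.
\]
Choose \(2^{L-r}\) to be the smallest power of two that is at least \(\max\{j,1\}\). Then \(W_{k+j}\ge W_{k+2^{L-r}}\) and \(2^r\ge k/(2(j+1))\). The claim follows from \(\lambda^2\le3/2\).

\begin{corollary}\label{cor:tight}
The supremum of \(W_k/\opt_k\), over all \(k\) and all datasets of at most \(n\) weighted points, is \(\Theta(n^\gamma)\). More generally, the supremum of \(W_{k+j}/\opt_k\) is \(\Theta((n/(j+1))^\gamma)\), uniformly for \(0\le j\le n/8\). Dimension \(O(\log\log n)\) and polynomially bounded integer weights suffice.
\end{corollary}

\paragraph{Proof.}
Proposition~\ref{prop:main} gives the upper bound. For \(n\ge4\), choose \(k=2^L\in(n/4,n/2]\) and \(d=\max\{21,\lceil7\log L\rceil\}\) in Proposition~\ref{prop:lower}. Then \(\theta\le\min\{1/18,1/L\}\). Replacing its exponent by \(\gamma\) changes the bound by a factor of at most \((1-2\theta)^{-L}\le e^3\).

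\section{A fixed dimension runs out of orthogonal directions}\label{sec:fixed}

Reusing coordinates slowed the growth in Section~\ref{sec:lower} by an amount exponentially small in \(d\). Such a loss is unavoidable. Exact tripling without claims on centers forces successive centroid moves to be mutually orthogonal.

\begin{proposition}\label{prop:fixed}
There is an absolute constant \(c_0\in(0,1)\) such that every dataset in \(\mathbb R^d\) satisfies
\[
 W_{k+j}\le C_d\Bigl(1+\frac k{j+1}\Bigr)^{\gamma-c_0^d}\opt_k,\qquad j\ge0,
\]
where \(C_d\) depends only on \(d\).
\end{proposition}

\paragraph{Proof.}
Let \(\xi=c_0^d\), with \(c_0\) sufficiently small. We first prove \eqref{eq:growth} for \(\kappa=\kappa_0+\xi\) and \(C_0=1/\epsilon\), where \(\epsilon=\xi^2/36\).

\emph{Step 1: an extremal node.}
Fix \(Q\) and \(s\), and use the notation \eqref{eq:uv}. Choose \(P_0\subseteq Q\) maximizing \(V_{P_0}^\kappa/F(P_0)\), and rescale so that \(V_{P_0}=1\). It suffices to show that \(F(P_0)>\epsilon\). Suppose otherwise.

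For disjoint nodes inside \(P_0\), the values of \(F\) sum to at most \(F(P_0)\). Maximality therefore gives
\begin{equation}\label{eq:extremal}
 \sum_{A\in\mathcal A}V_A^\kappa\le1
\end{equation}
for every such family \(\mathcal A\). Also \(\tau|P_0|+\Phi(P_0)\le p(P_0)^{1/\kappa}\le\epsilon\).

Take \(A\subseteq P_0\), and put \(y=\max\{b(A),\phi(A),\tau\}\). We have \(t_A\le1\) and \(\omega_s(t)t^{\kappa-1}\ge1\) on \([\tau,t_A]\). If \(y<t_A\), then
\[
 \epsilon\ge\int_y^{t_A}(1-y/t)\,dt\ge(t_A-y)^2/2.
\]
In either case,
\begin{equation}\label{eq:empty}
 t_A\le\max\{b(A),\phi(A)\}+\xi/2.
\end{equation}
By \eqref{eq:phi}, the right side is at most \(\Delta(A)+\xi\). In particular, \(U_{P_0}\ge1-\xi\).

\emph{Step 2: costs triple for \(d+2\) generations.}
Call \(P\) \emph{\(\eta\)-tight} if every family of disjoint nodes inside it has \(\sum V_A^\kappa\le(1+\eta)U_P^\kappa\). By \eqref{eq:extremal}, \(P_0\) is \(2\xi\)-tight. Suppose \(P\) is \(\eta\)-tight, where \(\eta\ge\xi\) is below a small absolute constant, and \(U_P\ge2\tau\). We claim that each child \(A\) is \(C\eta\)-tight, and that \(U_A\) and \(t_A\) both equal \((1+O(\eta))U_P/3\), with absolute constants.

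To prove this, temporarily rescale so that \(U_P=1\). The nodes inside \(P\) with \(U>1/2\) form a path. The maximal nodes with \(U\le1/2\) partition \(P\), and each path node has one of them as a child. Summing over this partition gives \(1\le\sum(U_A+t_A)\). If \(b(P)\le10^{-3}\), each summand is at most \(2V_A\) when \(V_A\le0.01\), and at most \(1.1V_A\) otherwise. Since \(V_A\le1/2\) and \(\kappa\le0.7\), both bounds are at most \(0.9V_A^\kappa\). This contradicts tightness.

Thus \(t=b(P)>10^{-3}\). For the children \(A,A'\), the numbers \(x=V_A/t\) and \(y=V_{A'}/t\) lie in \([1,1000]\) and satisfy
\[
 x^\kappa+y^\kappa\le(1+\eta)t^{-\kappa}\le(1+\eta)(x+y+1)^\kappa.
\]
On \([1,1000]^2\), both partial derivatives of \(x^\kappa+y^\kappa-(x+y+1)^\kappa\) exceed a positive absolute constant. Its value at \((1,1)\) is \(2-2\cdot3^\xi=O(\xi)\). Hence \(x,y=1+O(\eta)\) and \(t=1/3+O(\eta)\). Since \(U_A+U_{A'}=1-t\), both summands are \(1/3+O(\eta)\). Adding \(A'\) to any family inside \(A\) bounds that family's sum by \(1+\eta-t^\kappa=(1+O(\eta))U_A^\kappa\). This proves the claim.

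Return to the scale \(V_{P_0}=1\), and apply the claim for \(d+2\) generations. Write \(\approx\) for equality up to an additive error \(C^d\xi\), with \(C\) absolute. A node \(A\) in generation \(i\in[1,d+2]\) has \(\Delta(A)\approx t_A\approx3^{-i}\). If \(i\le d+1\), then \(b(A)\approx3^{-i-1}\), so \eqref{eq:empty} and \eqref{eq:phi} give \(\phi(A)\approx3^{-i}\).

\emph{Step 3: centroid moves are nearly orthogonal.}
Let \(P\) be in generation \(i\), and let \(A\subset P\) be in generation \(l\), where \(1\le i<l\le d+2\). Put
\[
 H(P,A)=\frac{w_P}{w_A}\sum_{x\in A}w_x\|x-\mu_P\|^2
 =w_P\|\mu_A-\mu_P\|^2+\frac{w_P}{w_A}\Delta(A).
\]
Every center is at distance at least \(\sqrt{\phi(P)/w_P}\) from \(\mu_P\). Minkowski's inequality gives
\begin{equation}\label{eq:outside}
 \sqrt{H(P,A)}\ge\sqrt{\phi(P)}-\sqrt{\epsilon w_P/w_A}.
\end{equation}
For the heavier child, with weight fraction \(\pi\ge1/2\),
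\[
 H(P,A)=\frac{(1-\pi)b(P)+\Delta(A)}\pi\approx3^{-i-1}\,\frac{2-\pi}\pi.
\]
So \eqref{eq:outside} forces \(\pi\approx1/2\). Hence \(w_A/w_P\approx2^{i-l}\) for all the pairs considered. For fixed \(P\) and \(l\), the average of \(H(P,A)\) with weights \(w_A/w_P\) is \(\Delta(P)\approx3^{-i}\). Each term is at least \(3^{-i}-C^d\xi\), by \eqref{eq:outside}. Therefore every term satisfies \(H(P,A)\approx3^{-i}\).

Choose a chain \(P_1\supset\cdots\supset P_{d+2}\), with \(P_i\) in generation \(i\). Scale weights and squared distances inversely so that \(w_{P_1}=1/2\); this preserves all costs. Then
\[
 \|\mu_{P_l}-\mu_{P_i}\|^2\approx(2/3)^i-(2/3)^l,\qquad1\le i<l\le d+2.
\]
By polarization, the \(d+1\) vectors \(\mu_{P_{i+1}}-\mu_{P_i}\) have pairwise inner products \(\approx0\) and squared norms \(\approx(2/3)^i/3\). For small \(c_0\), their Gram matrix is strictly diagonally dominant. They are then linearly independent in \(\mathbb R^d\), a contradiction. This proves \eqref{eq:growth}.

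\emph{Step 4: replacing \(n\) by \(k\).}
Since \(1/\kappa-1\le\gamma-\xi\), Proposition~\ref{prop:count} gives
\begin{equation}\label{eq:fixedn}
 W_{k+j}\le C_d\bigl(n/(j+1)\bigr)^{\gamma-\xi}\opt_k.
\end{equation}
Appendix~\ref{app:reduction} supplies an integer \(L_d\ge2\) with \(W_{L_dk}\le C_d\,\opt_k\). We are done if \(n\le L_dk\) or \(k+j\ge L_dk\). Otherwise, stop at \(L_dk\) clusters and replace each by its weighted centroid. By \eqref{eq:phi}, the optimal cost of this new dataset is at most \(2W_{L_dk}+2\,\opt_k\). The remaining merges form a Ward run on it, with total cost \(W_{k+j}-W_{L_dk}\). Applying \eqref{eq:fixedn} to that run completes the proof.

\begin{corollary}\label{cor:fixed}
Let \(\gamma_d\) be the infimum of the exponents \(\beta\) for which \(W_k=O(k^\beta)\,\opt_k\) on all datasets in \(\mathbb R^d\). For \(d\ge21\),
\[
 \gamma-4(3/4)^{d/2}\le\gamma_d\le\gamma-c_0^d.
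\]
For every \(d\) and \(0<\varepsilon\le1\), we also have \(W_{\lceil(1+\varepsilon)k\rceil}\le C_d\,\varepsilon^{-\gamma}\,\opt_k\).
\end{corollary}

\paragraph{Proof.}
Take \(j=0\) in Propositions~\ref{prop:lower} and~\ref{prop:fixed}, and use \(\log_2(1-2\theta)\ge-4\theta\). For the last claim, take \(j=\lceil\varepsilon k\rceil\) in Proposition~\ref{prop:fixed}.

\section{Conclusion}

Ward's method can triple a cluster's cost each time its number of points doubles. Up to an absolute constant, no weighted dataset gives a worse approximation ratio than this pattern. Fixed dimension replaces the number of points by the number of clusters and lowers the exponent by an exponentially small amount. Our bounds do not determine \(\gamma_d\) for individual dimensions, or the best exponent when repeated observations are counted separately.

\appendix
\section{Reduction for Proposition~\ref{prop:fixed}}\label{app:reduction}

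We prove that \(W_{L_dk}\le C_d\,\opt_k\) for some integer \(L_d\ge2\). Constants in this appendix depend only on \(d\). Define the radius \(\rho_A(t)=\sqrt{t/w_A}\). Distinct nodes alive at \(t\) satisfy
\begin{equation}\label{eq:separation}
 \|\mu_A-\mu_{A'}\|^2\ge\rho_A(t)^2+\rho_{A'}(t)^2.
\end{equation}

\paragraph{A moment bound.}
For a node \(Q\) alive at \(s\), put
\[
 S=\sum_{x\in Q}w_x\|x-\mu_Q\|^{3/2},\qquad
 G=\int_0^s\sum_{A\subseteq Q\text{ alive at }t}w_A\,\rho_A(t)^{3/2}\,\frac{dt}t.
\]
We claim that
\begin{equation}\label{eq:moment}
 S+G\le Cw_Q\,\rho_Q(s)^{3/2}.
\end{equation}
Normalize \(w_Q=s=1\) and \(\mu_Q=0\). Then \(G=\int_0^1N(t)t^{3/4}\,dt/t\), where \(N(t)\) is the sum of \(w_A^{1/4}\) over the alive nodes inside \(Q\).

We first use a martingale moment argument of the type of \citet{vbe}. The gradient of \(\|\cdot\|^{3/2}\) is \(1/2\)-H\"older. At a merge \(P=A\cup A'\) of cost \(t\), with \(w_A\le w_{A'}\), expand around \(\mu_P\). The linear terms cancel, leaving
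\[
\begin{aligned}
 w_A\|\mu_A\|^{3/2}+w_{A'}\|\mu_{A'}\|^{3/2}-w_P\|\mu_P\|^{3/2}
 &\le Cw_A\|\mu_A-\mu_P\|^{3/2}\le Ct^{3/4}w_A^{1/4}\\
 &\le Ct^{3/4}\bigl(w_A^{1/4}+w_{A'}^{1/4}-w_P^{1/4}\bigr).
\end{aligned}
\]
Here we used \(w_{A'}\|\mu_{A'}-\mu_P\|^{3/2}\le w_A\|\mu_A-\mu_P\|^{3/2}\). The last bracket is the drop in \(N\) caused by the merge. Summing over merges and integrating by parts gives \(S\le CG\).

For \(v=1,1/2,1/4,\ldots\), let \(N_v(t)\) count the alive nodes inside \(Q\) with weight in \((v/2,v]\). By \eqref{eq:separation} and volume comparison, either \(N_v\le C\), or half of their centroids have norm at least \(cN_v^{1/d}\sqrt{t/v}\). In the second case, Jensen's inequality gives \(S\ge cN_v^{1+3/(2d)}t^{3/4}v^{1/4}\). With \(\beta=2d/(2d+3)<1\), it follows that
\[
 G\le C\sum_v\int_0^1\Bigl(t^{3/4}v^{1/4}+S^\beta(t^{3/4}v^{1/4})^{1-\beta}\Bigr)\frac{dt}t
 \le C(1+S^\beta).
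\]
Together with \(S\le CG\), this proves \eqref{eq:moment}.

\paragraph{Nodes whose points are far from the centers.}
Let \(f(x)=\|x-z(x)\|\), and let \(f_A\) be its weighted mean over \(A\). Call \((A,t)\) \emph{costly} if \(A\) is alive at \(t\) and \(f_A>\rho_A(t)/100\). Put \(f^*(x)=\max_{A\ni x}f_A\), with the maximum over nodes. Ward's partitions in reverse order form a filtration. Doob's \(L^2\) maximal inequality \citep{doob} therefore gives \(\sum_xw_xf^*(x)^2\le4\sum_xw_xf(x)^2=4\,\opt_k\).

Fix \(r\in2^{\mathbb Z}\), and consider the costly pairs with \(r\le\rho_A(t)<2r\). Let \(P\) be an inclusion-maximal node among them, and let \(s\) be the supremum of its times in these pairs. Then \(\rho_P(s)\le2r\). Each such pair with \(A\subseteq P\) has \(t\le s\) and \(1\le(2r)^{1/2}w_A\rho_A(t)^{3/2}/t\). By \eqref{eq:moment}, their total duration is at most \(Cr^2w_P\). The maximal nodes are disjoint, and \(f^*>r/100\) on each. Summing over \(P\) and \(r\) yields
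\begin{equation}\label{eq:costly}
 \int_0^\infty\#\{A:(A,t)\text{ is costly}\}\,dt
 \le C\sum_xw_xf^*(x)^2\le C\,\opt_k.
\end{equation}

\paragraph{The remaining nodes.}
Fix \(t\), and let \(A\) be alive but not costly. Write \(\rho=\rho_A(t)\) and \(y(x)=z(x)-\mu_A\), and let \(\mathbb E\) denote the weighted mean over \(A\). Then \(\|\mathbb Ey\|\le\rho/100\). For a sufficiently large constant \(\Lambda\ge1\), inequality \eqref{eq:moment} gives
\[
 \mathbb E\bigl[\|y\|\,\mathbf1_{\|y\|>\Lambda\rho}\bigr]
 \le2f_A+2\,\mathbb E\bigl[\|x-\mu_A\|\,\mathbf1_{\|x-\mu_A\|>\Lambda\rho/2}\bigr]
 \le0.09\rho.
\]
At least half the weight thus has \(\|y\|\le\Lambda\rho\), and the conditional mean of \(y\) on this part has norm at most \(\rho/5\). Consequently, either some center is within \(\rho/2\) of \(\mu_A\), or two centers within \(\Lambda\rho\) of \(\mu_A\) are at least \(\rho/4\) apart. A node of the first kind claims at least \(3/4\) of a center, so there are at most \(k\) such nodes.

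For the second kind, order the centers by farthest-first traversal \citep{gonzalez}. Let \(r_i\) be the distance from \(z_i\) to its predecessors, with \(r_1=\infty\). Every center is within \(\rho/10\) of the prefix with \(r_i>\rho/10\). Our two centers have distinct representatives in this prefix. The later representative \(z_i\) satisfies
\[
 \|z_i-\mu_A\|\le(\Lambda+1)\rho,\qquad \rho/10<r_i\le2(\Lambda+1)\rho.
\]
Charge \(A\) to \(z_i\). The nodes charged to \(z_i\) have radii comparable to \(r_i\) and centroids within \(Cr_i\) of \(z_i\). By \eqref{eq:separation}, there are at most \(C\) of them.

At every time, therefore, at most \(L_dk\) alive nodes are not costly, for some integer \(L_d\ge2\). Equations \eqref{eq:area} and \eqref{eq:costly} give \(W_{L_dk}\le C_d\,\opt_k\).
\end{document}
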